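# The Learning Power of Argument-based Belief

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the topological argumentation models of Shi, Smets and Velázquez-Quesada, beliefs are pairwise consistent, but they need not be closed under conjunction or come from a probability. We show that an agent can need this freedom in order to converge to the truth on many hypotheses at once. Given countably many possible observations, any family of hypotheses that is learnable in the limit with beliefs that are pairwise consistent given the data is learnable by updating one fixed attack relation. We characterize these families topologically, and prove a dichotomy for analytic families of closed hypotheses over a finite alphabet. We then classify, by learning power, all extensions of the logic ABBS of grounded belief by principles that speak only about beliefs. Such a principle costs no learning power exactly when it follows from ABBS and the axiom that judgment is never suspended. One family of refutable laws witnesses the cost of every other principle. An argument-based agent decides this family without ever giving up a true law, while no AGM agent and no agent with a probability threshold decides it, whatever her computing power. The family is uncountable, as it must be. Its computable members already defeat the computable agents of these kinds, and its finite subfamilies force unboundedly many retractions of true laws.

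## 1 Introduction

Formal theories of belief disagree about how coherent a rational agent must be. Relational and plausibility models close her beliefs under conjunction, as do the evidence-based accounts of [4, 1]. Lockean theories ask only that each belief be sufficiently probable [9, 8]. The *grounded belief* of Shi, Smets and Velázquez-Quesada [19, 20] asks for less still. Arguments are open sets, conflicting arguments attack one another, and the agent believes what is supported by Dung's grounded extension [7]. Any two of her beliefs are consistent, but three need not be. It is argued in [19] that the failure of closure is no failure of rationality. That leaves open whether an agent gains anything from it.

Formal learning theory offers a test: does a norm of belief prevent the agent from reaching truths that she could otherwise reach [14]? For ideal agents, the standard answer favours the strong norms. Baltag, Gierasimczuk and Smets [2] proved that every question solvable in the limit is solvable by AGM conditioning, and so with beliefs closed under conjunction. The classical negative results concern computable agents [18, 17, 15]. When mistakes are counted, consistent conjectures can be costly, but majority votes of them lose only a constant factor [11].

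The theorem of [2] concerns one question, that is, one partition of the possible worlds. An agent, however, has a single body of beliefs with which to answer all her questions. We study this simultaneous problem and prove the following.

- **Argument-based belief is universal.** Suppose an agent learns a family of hypotheses without ever holding two beliefs that are incompatible given her data. Then a fixed attack relation learns it too, by restriction to the data (Theorem 3.1).
- **Learning power classifies the logics of belief.** Among extensions of ABBS by principles about beliefs alone, one learns everything that another learns if and only if it permits every finite set of beliefs that the other permits (Theorem 4.1). The principles that cost nothing are exactly those derivable in ABBS with $\mathcal B\varphi\vee\mathcal B\neg\varphi$ (Theorem 4.2).
- **One problem defeats all other such principles, and all probability thresholds.** It consists of the laws that exclude one of three outcomes at each trial (Theorem 5.1). No computability assumption is needed.

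Several tools are borrowed. Locking sequences come from [5], and our diagonal arguments follow Putnam's [18]. The dichotomy adapts the proof of the open dihypergraph dichotomy of Carroy, Miller and Soukup [6]. The reduction of pairwise intersecting families to iterated majorities of three is classical [16, 12]. The examples were suggested by chain conditions on Boolean algebras, where centered families, families with a positive intersection number and linked families are distinguished [13, 3].

*Outline.* Section 2 fixes the two frameworks. Section 3 proves universality and describes what can be learned. Section 4 compares logics of belief. Section 5 presents the single hard problem and discusses its bearing on the conjunction rule. Section 6 concludes. Proofs not given in the text are in the Appendix.

## 2 Preliminaries

*Grounded belief.* We omit valuations from models when they play no role.

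**Definition 2.1 (Topological argumentation model [19]).** A *topological argumentation model* is a tuple $\mathcal M=(X,E_0,\tau,\leftarrowtail)$. Here $E_0$ is a family of non-empty subsets of $X$ with $X\in E_0$, and $\tau$ is the topology it generates. The relation $t\leftarrowtail t'$ on $\tau$, read "$t'$ attacks $t$", satisfies:

1. $t\cap t'=\emptyset$ iff $t\leftarrowtail t'$ or $t'\leftarrowtail t$;
2. if $t\leftarrowtail t'$ and $u\subseteq t$ is open, then $u\leftarrowtail t'$;
3. if $t\neq\emptyset$, then $\emptyset\leftarrowtail t$ and not $t\leftarrowtail\emptyset$.

A set $T$ of opens *defends* $t$ if every attacker of $t$ is attacked by a member of $T$. The map sending $T$ to the set of opens it defends has a least fixed point $\mathsf{LFP}_\tau$. This set contains every unattacked open, and there are no attacks within it [7, 19]. The agent has *grounded belief* in $P$ if $P$ includes a member of $\mathsf{LFP}_\tau$.

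A non-empty family of sets is *linked* if any two members, equal or not, intersect. A *frame* is a pair $(W,N)$ where $N\subseteq 2^W$ is linked and closed under supersets. It is *opinionated* if $N$ contains $P$ or $W\setminus P$ for each $P\subseteq W$. The opinionated frames are exactly the maximal linked families, so every linked family extends to one.

The grounded beliefs of a model form a frame. Given a valuation on a frame, $\mathcal B\varphi$ is true iff the truth set of $\varphi$ is in $N$. The system ABBS is sound and complete for frames and for topological argumentation models [19]. It consists of propositional logic, replacement of equivalents, and the schemes
$$\mathcal B\top,\quad \mathcal B(\varphi\wedge\psi)\to\mathcal B\varphi\wedge\mathcal B\psi,\quad \mathcal B\varphi\to\neg\mathcal B\neg\varphi,\quad \mathcal B\varphi\to\mathcal B\mathcal B\varphi,\quad \neg\mathcal B\varphi\to\mathcal B\neg\mathcal B\varphi .$$

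*Inductive problems.* Following [2], an *epistemic space* is a pair $(X,\mathcal O)$, where $\mathcal O$ is a countable family of non-empty subsets of $X$, the *observations*. We take $\mathcal O$ to contain $X$ and to be closed under non-empty finite intersections.

A *data sequence* $s$ is a finite sequence of observations whose intersection $\langle s\rangle$ is non-empty. A *stream for* $x$ is an infinite sequence of observations containing $x$, such that every observation containing $x$ includes $\langle s\rangle$ for some initial segment $s$.

**Definition 2.2 (Method, agenda).** A *method* $L$ assigns a frame $(\langle s\rangle,L(s))$ to every data sequence $s$. It *believes* $P\subseteq X$ after $s$ if $P\cap\langle s\rangle\in L(s)$.

An *agenda* is any family $\mathcal A\subseteq 2^X$. The method *learns* $\mathcal A$ if, for all $P\in\mathcal A$, all $x\in P$ and all streams for $x$, it believes $P$ after every sufficiently long initial segment. It *decides* $\mathcal A$ if it also learns the complements of the members of $\mathcal A$.

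A method may be uncomputable and may depend on the order of the data. Closing beliefs under supersets does no harm to learning. So the only substantive requirement is that no two beliefs be incompatible given the data. This says that the agent gives at most one answer to any question. AGM agents are methods, and learning a partition is solving a question in the sense of [2].

*Sequence spaces.* For a finite alphabet $\Sigma$ with at least two letters, the *sequence space* $\Sigma^\omega$ has as observations the cylinders $[\sigma]$, for $\sigma\in\Sigma^*$. We write $x|n$ for the initial segment of $x$ of length $n$. For a set $S$ of words, $[\sigma S]=\bigcup_{u\in S}[\sigma u]$. A method believes $P$ *at* $\sigma$ if it does so after the data sequence $[\sigma|0],[\sigma|1],\dots,[\sigma]$.

A *law* is a non-empty closed set. A false law is eventually refuted, so a method decides a family of laws iff it learns it.

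## 3 Learning by Argumentation

An AGM agent starts with a plausibility order and restricts it to her data. We do the same with an attack relation.

**Definition 3.1 (Argument-based agent).** A model $\mathcal M=(X,E_0,\tau,\leftarrowtail)$ is *over* $(X,\mathcal O)$ if $\mathcal O\subseteq E_0$. For $O\in\mathcal O$, the update $\mathcal M|O$ has domain $O$, the non-empty sets $e\cap O$ with $e\in E_0$ as evidence, topology $\{t\in\tau\mid t\subseteq O\}$, and the restricted attack relation. The *agent of* $\mathcal M$ is the method that holds, after $s$, the grounded beliefs of $\mathcal M|\langle s\rangle$.

As in [19], pieces of evidence may be false and may conflict. Thus $E_0$ can contain conjectures as well as observations. The model is fixed in advance and does not depend on the actual world.

### 3.1 Universality

**Definition 3.2 (Cases and rivals).** A *case* of an agenda $\mathcal A$ is a pair $z=(P_z,x_z)$ with $x_z\in P_z\in\mathcal A$. Cases $z,z'$ are *rivals* if some observation $O$ contains both $x_z$ and $x_{z'}$, while $P_z\cap P_{z'}\cap O=\emptyset$.

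- A set $C$ of cases is *tame in* an observation $O$ if $x_{z'}\in O$ for all $z'\in C$, and the following holds for every case $z$ with $x_z\in O$: some observation containing $x_z$ omits $x_{z'}$ for all rivals $z'\in C$ of $z$. A set is *tame* if it is tame in some observation.
- A *separation* assigns to each case $z$ an observation $O_z\ni x_z$, so that $x_z\notin O_{z'}$ or $x_{z'}\notin O_z$ whenever $z,z'$ are rivals.

**Theorem 3.1 (Universality).** *For every epistemic space and every agenda $\mathcal A$ on it, the following are equivalent.*

1. *Some method learns $\mathcal A$.*
2. *The cases of $\mathcal A$ are covered by countably many tame sets.*
3. *$\mathcal A$ has a separation.*
4. *The agent of some topological argumentation model over the space learns $\mathcal A$.*

Condition 2 extends to arbitrary agendas the known criterion for a single question, namely that it have a countable refinement into locally closed sets [2]; see also [10].

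The attack relation is built from a separation as follows. Let $E_0=\mathcal O\cup(\mathcal A\setminus\{\emptyset\})$. Say that an open $t$ *withstands* an open $t'$ if there are a case $z$ and an observation $O$ such that
$$x_z\in O\subseteq O_z,\qquad P_z\cap O\subseteq t,\qquad t'\subseteq O .$$
Put $t\leftarrowtail t'$ iff either $t=\emptyset$, or $t$ and $t'$ are disjoint and non-empty and $t$ does not withstand $t'$.

**Lemma 3.1.** *This defines a topological argumentation model. For every case $z$, its agent believes $P_z$ after every $s$ with $x_z\in\langle s\rangle\subseteq O_z$.*

The proof shows that the relevant arguments are unattacked in the updated model. They therefore belong to every complete extension in Dung's sense, and not only to the grounded one.

**Example 3.1 (Permissive laws).** An experiment with outcomes $\Sigma=\{0,1,2\}$ is repeated forever. A function $f:\Sigma^*\to\Sigma$ names, after each history, an outcome that will not come next. It defines the *permissive law*
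$$H_f=\{x\in\Sigma^\omega\mid x(n)\neq f(x|n)\text{ for all }n\}.$$
If $H_f$ and $H_g$ both meet $[\sigma]$, they meet each other inside $[\sigma]$, because at every later trial some outcome is allowed by both. So this agenda has no rivals, and $O_z=\Sigma^\omega$ is a separation. The agent of Lemma 3.1 believes each permissive law exactly as long as it is unrefuted.

### 3.2 What Cannot Be Learned

For definable families of laws, failure always has a countable explanation. Give the set of laws on $\Sigma^\omega$ its usual compact metrizable (Vietoris) topology. A set of laws is *analytic* if it is empty or a continuous image of $\omega^\omega$. Every Borel set of laws is analytic.

**Theorem 3.2 (Dichotomy).** *Let $\Sigma$ be finite and let $\mathcal H$ be an analytic family of laws on $\Sigma^\omega$. Exactly one of the following holds.*

1. *The agent of some topological argumentation model decides $\mathcal H$.*
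2. *There is a countable $\mathcal H_0\subseteq\mathcal H$ with this property: for every method that learns $\mathcal H_0$, there are $H\in\mathcal H$ and $x\in H$ such that the method believes the complement of $H$ at infinitely many initial segments of $x$.*

The second alternative is never vacuous. The cases of a single law form a set that is tame in $\Sigma^\omega$, so every countable family of laws is learnable. The alternative says that learning these particular laws forces the agent to deny some true law again and again.

## 4 The Logic of Reliable Belief

We now ask what is lost when ABBS is strengthened.

**Definition 4.1 (Principles).** A *principle* is a Boolean combination of formulas $\mathcal B\varphi$ with $\varphi$ propositional. Let $\Lambda$ be a set of principles.

- A frame *obeys* $\Lambda$ if it makes all of $\Lambda$ true under every valuation. A method obeys $\Lambda$ if all its frames do.
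- An agenda is *learnable under* $\Lambda$ if some method obeying $\Lambda$ learns it.
- $\Lambda$ is *harmless* if every agenda learned by some method is learnable under $\Lambda$.
- $\Lambda$ *permits* a linked family $\mathcal F$ on a finite set $W$ if $\mathcal F\subseteq N$ for some frame $(W,N)$ obeying $\Lambda$.

In a frame, a belief formula has the same truth value at all worlds. Nested modalities can therefore be eliminated by case distinction, and every formula whose atoms all occur under $\mathcal B$ is equivalent to a principle. Formulas such as $\mathcal Bp\to p$, which tie belief to truth, are not covered.

**Theorem 4.1 (Classification).** *For sets of principles $\Lambda$ and $\Lambda'$, the following are equivalent.*

1. *Every agenda learnable under $\Lambda$ is learnable under $\Lambda'$.*
2. *The same holds for agendas that are Boolean algebras of subsets of a sequence space.*
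3. *$\Lambda'$ permits every linked family on a finite set that $\Lambda$ permits.*

*Proof.* The *image* of a frame $(Y,N)$ under a map $\pi:Y\to W$ is the frame $(W,\{P\subseteq W\mid\pi^{-1}(P)\in N\})$. Valuations pull back along $\pi$, so an image obeys every principle that the original frame obeys. We use two lemmas.

**Lemma 4.1.** *For every linked family $\mathcal F$ on a finite set $W$, there is a Boolean algebra $\mathcal A_{\mathcal F}$ of subsets of a sequence space such that:*

- *(a) if $(W,N)$ is a frame with $\mathcal F\subseteq N$, then $\mathcal A_{\mathcal F}$ is learned by a method all of whose frames are images of $(W,N)$;*
- *(b) every method that learns $\mathcal A_{\mathcal F}$ has a frame with an image $(W,N')$ such that $\mathcal F\subseteq N'$.*

**Lemma 4.2.** *If condition 3 holds, then for every frame $(Y,N)$ obeying $\Lambda$ there is a frame $(Y,N')$ obeying $\Lambda'$ with $N\subseteq N'$.*

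Clearly 1 implies 2. By Lemma 4.1, $\mathcal A_{\mathcal F}$ is learnable under a set of principles iff that set permits $\mathcal F$. So 2 implies 3. Given 3, apply Lemma 4.2 to each frame of a method obeying $\Lambda$. Adding beliefs preserves learning, so 1 follows. ∎

Let Op be the scheme $\mathcal B\varphi\vee\mathcal B\neg\varphi$. Say that $\Lambda$ has the *merging property* if the following holds for all finite lists $\mathcal A_1,\dots,\mathcal A_k$ of agendas on a common space: when every $\mathcal A_i\cup\mathcal A_j$ is learnable under $\Lambda$, so is $\bigcup_i\mathcal A_i$. In words, if one agent can do the work of any two experts in a group, then one agent can do the work of the whole group.

**Theorem 4.2 (Harmless principles).** *For a set $\Lambda$ of principles, the following are equivalent.*

1. *$\Lambda$ is harmless.*
2. *$\Lambda$ permits every linked family on a finite set.*
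3. *Every member of $\Lambda$ is a theorem of* ABBS + Op.
4. *Some frame obeys $\Lambda$, and $\Lambda$ has the merging property.*

For closure principles, Op makes no difference. Suppose a frame refutes $\mathcal B\varphi_1\wedge\dots\wedge\mathcal B\varphi_n\to\mathcal B\psi$, where the $\varphi_i$ and $\psi$ are propositional. Adding the truth set of $\neg\psi$ to its beliefs leaves them linked, so an opinionated frame refutes the principle too. Hence *a closure principle is harmless iff it is already a theorem of* ABBS. Taking $\psi=\bot$ gives the same for consistency principles.

*Comparing the standard norms.* Let $\mathrm D_k$ be the principle
$$\neg\big(\mathcal Bp_1\wedge\dots\wedge\mathcal Bp_{k-1}\wedge\mathcal B\neg(p_1\wedge\dots\wedge p_{k-1})\big).$$
It says that any $k$ beliefs are jointly consistent. For $\frac12\le c<1$, call a method *$c$-Lockean* if for each $s$ there is a finitely additive probability $\mu_s$ on the subsets of $\langle s\rangle$ with $L(s)=\{P\mid\mu_s(P)>c\}$. The $\mu_s$ need not be related by conditioning.

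**Corollary 4.1.**

1. *Exactly the same agendas are learnable under closure under conjunction as under $\{\mathrm D_k\mid k\ge2\}$.*
2. *For $k\ge 2$, strictly more agendas are learnable under $\mathrm D_k$ than under $\mathrm D_{k+1}$.*
3. *For $\frac12\le c<c'<1$, the $c$-Lockean methods learn strictly more agendas than the $c'$-Lockean methods. These learn strictly more than the methods closed under conjunction.*

## 5 Failure of Closure and Convergence to the Truth

Lemma 4.1 designs a separate problem for each norm. We now show that the permissive laws of Example 3.1 defeat all the costly norms at once. Throughout this section $\Sigma=\{0,1,2\}$.

**Definition 5.1 (Cautious method).** Let $d\ge1$. Each function $g:\Sigma^{<d}\to\Sigma$ gives a *$d$-prediction*
$$T_g=\{u\in\Sigma^d\mid u(n)\ne g(u|n)\text{ for all }n<d\}.$$
A method is *$d$-cautious* if for every $\sigma$ there is a $g$ such that it does not believe $[\sigma T_g]$ at $\sigma$.

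**Lemma 5.1.**

- *(a) If $\Lambda$ is not harmless, there is a $d$ such that every method obeying $\Lambda$ is $d$-cautious.*
- *(b) Let $c>0$ and $(2/3)^d<c$. Suppose that at each $\sigma$ some finitely additive probability on the clopen subsets of $[\sigma]$ gives every believed clopen set probability at least $c$. Then the method is $d$-cautious.*

Part (a) covers every agent whose beliefs satisfy KD45. Part (b) covers every Lockean agent, however she chooses and revises her probabilities.

**Theorem 5.1.** *Some argument-based agent decides all permissive laws, believing each true one from the start and never giving it up. In contrast, for every $d\ge 1$:*

1. *For every $d$-cautious method there is a permissive law $H_f$ that it does not believe at any $\sigma$ of length divisible by $d$. So it fails to converge to $H_f$ in every world where $H_f$ is true.*
2. *If it is decidable, given $\sigma$ and $g$, whether the method believes $[\sigma T_g]$ at $\sigma$, then this $f$ can be chosen computable.*
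3. *There is a constant $K$, depending only on $d$, such that for every $m$ some family of at most $K^m$ permissive laws has the following property. Every $d$-cautious method that learns the family gives up some true member at least $m$ times on some stream.*

In particular, a set of principles is harmless iff the permissive laws are learnable under it.

Outright failure of ideal agents cannot be obtained with countably many yes-or-no questions.

**Proposition 5.1.** *On any epistemic space, a countable agenda that is decided by some method is decided by a method closed under conjunction.*

*Philosophical discussion.* The usual objection to abandoning the conjunction rule, examined by Foley [9] and in [19], is that the agent would lose a tool of reasoning. Theorem 5.1 shows what she loses by keeping it. Each permissive law can be decided by the simplest inductive rule, which is to believe it until it is refuted. An argument-based agent follows this rule for all the laws together and never holds two incompatible beliefs. An agent who insists on conjunction, or on a probability threshold, cannot match her even in the limit.

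One might suspect that the agenda is to blame, since it is not closed under conjunction. Condition 2 of Theorem 4.1 rules this out. There the agenda is a Boolean algebra, and the successful agent eventually believes each finite conjunction of its true members. What she cannot afford is closure at every stage.

The standard of success here is convergence in every world, as in [14, 2]. There is no conflict with Bayesian convergence theorems, which allow an exceptional set of prior probability zero.

## 6 Conclusion and Future Work

For a single question, AGM conditioning is a universal learning method. For families of questions it is not, and updating an attack relation is, among the methods whose beliefs are pairwise consistent given the data. The weakness of ABBS is essential to this. Every further principle about beliefs, other than those that follow once suspension of judgment is forbidden, makes the permissive laws unlearnable.

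Three questions remain open. Does Theorem 3.2 have an analogue for hypotheses that are not closed? Does universality survive the conditional transitivity of attack considered in [19]? And what becomes of the classification when the data may contain errors?

## Appendix

**Proof of Lemma 3.1.** Condition 3 of Definition 2.1 is immediate. For condition 2, note that if $u\subseteq t$ and $u$ withstands $t'$, then so does $t$.

For condition 1, an attack implies disjointness, and the empty set is attacked by every open. It remains to show that disjoint non-empty opens $t,t'$ cannot withstand each other. Suppose they do, with witnesses $(z,O)$ and $(z',O')$ respectively. Then
$$x_z\in P_z\cap O\subseteq t\subseteq O'\subseteq O_{z'},\qquad x_{z'}\in P_{z'}\cap O'\subseteq t'\subseteq O\subseteq O_z .$$
The observation $O\cap O'$ contains both worlds, and $P_z\cap P_{z'}\cap O\cap O'\subseteq t\cap t'=\emptyset$. So $z$ and $z'$ are rivals with $x_z\in O_{z'}$ and $x_{z'}\in O_z$. This contradicts the definition of a separation.

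Finally, let $O$ be an observation with $x_z\in O\subseteq O_z$. The non-empty open $P_z\cap O$ withstands every open subset of $O$. It is therefore unattacked in $\mathcal M|O$ and belongs to the grounded extension of that model. ∎

**Proof of Theorem 3.1.** (1 ⇒ 2) Let $L$ learn $\mathcal A$. Say that $s$ *locks* a case $z$ if $x_z\in\langle s\rangle$ and $L$ believes $P_z$ after every extension $s'$ of $s$ with $x_z\in\langle s'\rangle$.

Every $s$ with $x_z\in\langle s\rangle$ has an extension that locks $z$. Suppose not, and enumerate the observations containing $x_z$. Starting from $s$, alternately append the next of these observations and a finite sequence, true at $x_z$, after which $P_z$ is not believed. The result is a stream for $x_z$ on which $L$ fails.

Let $C_s$ be the set of cases locked by $s$. These countably many sets cover the cases. We show that $C_s$ is tame in $\langle s\rangle$.

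Take a case $z$ with $x_z\in\langle s\rangle$, and an extension $s'$ of $s$ that locks it. Suppose $z'\in C_s$ is a rival of $z$, witnessed by $O$, and $x_{z'}\in\langle s'\rangle$. The sequence $s'$ followed by $O$ is true at both worlds. After it, $L$ believes both $P_z$ and $P_{z'}$. This is impossible, since they are disjoint within $O$. So $\langle s'\rangle$ is the observation required for tameness.

(2 ⇒ 3) Let the sets $C_m$, for $m\in\omega$, cover the cases, with $C_m$ tame in $U_m$. For a case $z$, let $m(z)$ be least with $z\in C_{m(z)}$. For each $m\le m(z)$ with $x_z\in U_m$, choose an observation containing $x_z$ that omits the worlds of all rivals of $z$ in $C_m$. Let $O_z$ be the intersection of $U_{m(z)}$ with these finitely many observations.

Let $z,z'$ be rivals with $m(z')\le m(z)$. If $x_z\in O_{z'}$, then $x_z\in U_{m(z')}$. The observation chosen for $z$ and $m(z')$ then omits $x_{z'}$, so $x_{z'}\notin O_z$.

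(3 ⇒ 4) On a stream for $x_z$, all long enough initial segments $s$ satisfy $x_z\in\langle s\rangle\subseteq O_z$. Apply Lemma 3.1.

(4 ⇒ 1) The agent of a model is a method. ∎

**Proof of Theorem 3.2.** A method that learns $\mathcal H$ learns every $\mathcal H_0\subseteq\mathcal H$ and denies each true member of $\mathcal H$ only finitely often. So the alternatives exclude each other.

Suppose 1 fails. The set $Z$ of cases of $\mathcal H$ is non-empty. It is analytic, because the relation $x\in H$ is closed. Fix a continuous surjection $\gamma:\omega^\omega\to Z$. For $p\in\omega^{<\omega}$, let $V_p$ be the set of infinite extensions of $p$.

Call $p$ *small* if $\gamma[V_p]$ is covered by countably many tame sets, and *large* otherwise. By Theorem 3.1, the empty sequence is large. Let $G$ be the set of $a\in\omega^\omega$ all of whose initial segments are large. Then $\gamma[\omega^\omega\setminus G]$ is covered by countably many tame sets.

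It follows that, for large $p$, the set $\gamma[V_p\cap G]$ is not tame in $\Sigma^\omega$. So we can fix a case $(H_p,y_p)$ such that every cylinder around $y_p$ contains the world of a rival of $(H_p,y_p)$ in $\gamma[V_p\cap G]$. Put $\mathcal H_0=\{H_p\mid p\text{ large}\}$.

Let $L$ learn $\mathcal H_0$. We construct large sequences $p_0\subsetneq p_1\subsetneq\cdots$ and words $\sigma_i$, starting with $p_0$ empty. Given $p=p_i$, choose $n\ge i$ such that $L$ believes $H_p$ at $y_p|m$ for all $m\ge n$. Choose $a\in V_p\cap G$ such that $\gamma(a)$ is a rival of $(H_p,y_p)$ whose world lies in $[y_p|n]$.

Intersect $[y_p|n]$ with a cylinder witnessing the rivalry. This gives a word $\sigma_i=y_p|m$, with $m\ge n$, such that $\gamma(a)$ lies in
$$R_i=\{(H,x)\in Z\mid x\in[\sigma_i]\text{ and }H\cap H_p\cap[\sigma_i]=\emptyset\}.$$
The laws that miss a given closed set form an open set, so $R_i$ is open in $Z$. By continuity, $a$ has an initial segment $p_{i+1}$, longer than $p_i$, with $\gamma[V_{p_{i+1}}]\subseteq R_i$. It is large because $a\in G$.

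Let $(H,x)=\gamma(\bigcup_ip_i)$. This case lies in every $R_i$. So each $\sigma_i$ is an initial segment of $x$, of length at least $i$. At $\sigma_i$ the method believes $H_{p_i}$, and hence the complement of $H$. ∎

**Proof of Lemma 4.1.** Write $\mathcal F=\{F_i\mid i\in I\}$, with $I$ finite and disjoint from $W$. Put $\Sigma=W\cup I$ and $F_i^+=F_i\cup\{i\}$. For $x\in I^\omega$, define
$$H_x=\Sigma^\omega\setminus\bigcup_{n\in\omega}\big[(x|n)\,(\Sigma\setminus F^+_{x(n)})\big].$$
Then $x\in H_x$. If $\rho$ is not an initial segment of $x$, then each removed cylinder either includes $[\rho]$ or is disjoint from it. So membership in $H_x$ is constant near every point other than $x$. Let $\mathcal A_{\mathcal F}$ be the Boolean algebra generated by the cylinders and the sets $H_x$.

(a) When $\langle s\rangle=[\sigma]$, use the image of $(W,N)$ under $w\mapsto\sigma w^\omega$. Let $y\in P\in\mathcal A_{\mathcal F}$, and write $P$ in terms of finitely many generators. For large $n$, each of them, except possibly $H_y$, includes $[y|n]$ or is disjoint from it.

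Since $y\in P$, there are two possibilities. Either $P\supseteq[y|n]$, and $P$ is believed. Or $y\in I^\omega$ and $P\cap[y|n]=H_y\cap[y|n]$. In that case
$$\{w\in W\mid (y|n)w^\omega\in P\}=F_{y(n)}\in N,$$
and again $P$ is believed.

(b) Fix $r:\Sigma\to W$ with $r(w)=w$ for $w\in W$ and $r(i)\in F_i$ for $i\in I$. Suppose that at some $\sigma\in I^*$ the method believes $[\sigma F_i^+]$ for all $i$. Then the image of its frame under $y\mapsto r(y(|\sigma|))$ contains every $F_i$, as required.

Otherwise, define $x\in I^\omega$ recursively, choosing $x(n)$ so that
$$\big[(x|n)F^+_{x(n)}\big]\text{ is not believed at }x|n.\tag{$*$}$$
This set includes $H_x\cap[x|n]$. So $H_x$ is never believed along $x$, although $x\in H_x$. The method then does not learn $\mathcal A_{\mathcal F}$. ∎

**Proof of Lemma 4.2.** Identify each finite Boolean subalgebra $\mathfrak A$ of $2^Y$ with the power set of its set of atoms. Then $N\cap\mathfrak A$ is an image of $(Y,N)$. It is therefore permitted by $\Lambda$, and so by $\Lambda'$.

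Let $K_{\mathfrak A}$ be the set of $N'\subseteq2^Y$ such that $N'\cap\mathfrak A$ includes $N\cap\mathfrak A$ and is a frame on the atoms obeying $\Lambda'$. This is a non-empty closed subset of the compact space $\{0,1\}^{2^Y}$. If $\mathfrak A\subseteq\mathfrak A'$, then $K_{\mathfrak A'}\subseteq K_{\mathfrak A}$, since restriction to a subalgebra is an image.

The finite subalgebras are directed under inclusion, so some $N'$ lies in every $K_{\mathfrak A}$. Each instance of a frame condition or of a principle involves only finitely many subsets of $Y$. Hence $(Y,N')$ is a frame obeying $\Lambda'$, and $N\subseteq N'$. ∎

**Proof of Theorem 4.2.** (1 ⇔ 2) The empty set of principles permits every linked family on a finite set. Apply Theorem 4.1.

(2 ⇔ 3) Opinionated frames are the maximal linked families. So 2 says that every finite opinionated frame obeys $\Lambda$. Since ABBS + Op is sound for opinionated frames, 3 implies 2.

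Conversely, let $\psi\in\Lambda$ be unprovable, and let $\Gamma$ be a maximal (ABBS + Op)-consistent set containing $\neg\psi$. Let $W$ be the set of truth assignments to the atoms of $\psi$. Let $N$ consist of the truth sets of the propositional formulas $\varphi$ in these atoms with $\mathcal B\varphi\in\Gamma$.

By replacement of equivalents, the truth set of such a $\varphi$ is in $N$ iff $\mathcal B\varphi\in\Gamma$. Every subset of $W$ is a truth set, so the axioms make $(W,N)$ an opinionated frame. It refutes $\psi$ under the natural valuation.

(1 ⇒ 4) Some frame obeys $\Lambda$, by 2. Suppose each $\mathcal A_i\cup\mathcal A_j$ is learnable. By Theorem 3.1 it has a separation $z\mapsto O^{ij}_z$. For a case $z$ of $\bigcup_i\mathcal A_i$, let $O_z$ be the intersection of all the $O_z^{ij}$ that are defined.

Any two rivals are cases of a common $\mathcal A_i\cup\mathcal A_j$, so this is a separation. The union is therefore learnable. Since $\Lambda$ is harmless, it is learnable under $\Lambda$.

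(4 ⇒ 2) Suppose $\Lambda$ does not permit $\mathcal F$, and use the notation of the proof of Lemma 4.1. For $i\in I$, let $\mathcal A_i$ consist of the laws
$$H^i_x=\Sigma^\omega\setminus\bigcup_{n:\,x(n)=i}\big[(x|n)(\Sigma\setminus F_i^+)\big],\qquad x\in I^\omega .$$

Given $i$ and $j$, pick $w\in F_i\cap F_j$. Consider the method that believes, given $[\sigma]$, exactly what is true in $\sigma w^\omega$. Its frames are images, under constant maps, of a frame obeying $\Lambda$. So it obeys $\Lambda$.

This method learns $\mathcal A_i$. Every point of $H_x^i$ other than $x$ is an interior point, and $(x|n)w^\omega\in H^i_x$ for all $n$. It learns $\mathcal A_j$ for the same reason.

Now take any method obeying $\Lambda$. No image of any of its frames contains $\mathcal F$, so there is an $x\in I^\omega$ satisfying $(*)$ for all $n$. Some $i$ equals $x(n)$ for infinitely many $n$. For those $n$, the law $H_x^i$ is not believed at $x|n$, although $x\in H^i_x$. So $\bigcup_i\mathcal A_i$ is not learnable under $\Lambda$, and the merging property fails. ∎

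**Proof of Corollary 4.1.** (1) Each of the two norms permits $\mathcal F$ iff $\bigcap\mathcal F\ne\emptyset$. Apply Theorem 4.1.

(2) $\mathrm D_k$ permits $\mathcal F$ iff any $k$ members, not necessarily distinct, have a common point. The $k$-element subsets of a $(k+1)$-element set satisfy this for $k$ but not for $k+1$. Apply Theorem 4.1.

(3) Lowering the threshold only adds beliefs, which gives the first inclusion. For strictness, choose $c<k/n\le c'$, and let $\mathcal F$ consist of the $k$-element subsets of an $n$-element set $W$. This family is linked, since $k/n>\frac12$.

Images of Lockean frames are Lockean with the same threshold. So Lemma 4.1(a), applied to the $c$-Lockean frame of the uniform probability on $W$, gives a $c$-Lockean method that learns $\mathcal A_{\mathcal F}$. Under any probability on $W$, the members of $\mathcal F$ have average probability $k/n\le c'$. By Lemma 4.1(b), no $c'$-Lockean method learns $\mathcal A_{\mathcal F}$.

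Finally, a frame closed under conjunction extends to an ultrafilter, which is Lockean for every threshold. So whatever such methods learn is learned by a $c''$-Lockean method, for any $c''\in(c',1)$. The strictness just proved applies to $c'$ and $c''$. ∎

**Proof of Lemma 5.1.** (a) By Theorem 4.2, $\Lambda$ fails to permit some linked family on a finite set $W$.

We claim that for every linked $\mathcal F$ on $W$, with $d=\max(1,|\mathcal F|-1)$, there is a map $\lambda:\Sigma^d\to W$ such that $\lambda^{-1}(F)$ includes a $d$-prediction for each $F\in\mathcal F$. If $|\mathcal F|\le2$, let $\lambda$ be constant at a common point.

Otherwise, pick distinct $F_0,F_1,F_2\in\mathcal F$. By induction, take a map $\lambda_i$ for $\mathcal F\setminus\{F_i\}$, and put $\lambda(iu)=\lambda_i(u)$. Each $F\in\mathcal F$ belongs to $\mathcal F\setminus\{F_i\}$ for at least two values of $i$. Allow two such values at the first trial, and continue with the predictions given by induction. This proves the claim.

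Apply the claim to a family $\mathcal F$ that $\Lambda$ does not permit. Suppose a method obeying $\Lambda$ believed every $[\sigma T_g]$ at some $\sigma$. Map each $y\in[\sigma]$ to the $\lambda$-value of its next $d$ outcomes. The image of the method's frame would contain $\mathcal F$ and obey $\Lambda$, a contradiction.

(b) Choose the values of $g$ independently and uniformly. Each $u\in\Sigma^d$ lies in $T_g$ with probability $(2/3)^d$. So, under the given probability on $[\sigma]$, the sets $[\sigma T_g]$ have average measure $(2/3)^d<c$. One of them is not believed. ∎

**Proof of Theorem 5.1.** The opening assertion is Example 3.1.

(1) For each $\sigma$ of length divisible by $d$, let $g_\sigma$ be the first $g$, in a fixed order, such that $[\sigma T_g]$ is not believed at $\sigma$. Put $f(\sigma u)=g_\sigma(u)$ for $|u|<d$. Then $H_f\cap[\sigma]\subseteq[\sigma T_{g_\sigma}]$, so $H_f$ is not believed at $\sigma$.

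(2) Under the hypothesis, $g_\sigma$ is found by a finite search.

(3) Let $K$ be the number of functions $g:\Sigma^{<d}\to\Sigma$. Read the data as up to $m$ consecutive *rounds*, each of the form $0^n1u$ with $u\in\Sigma^d$. To a tuple $(g_1,\dots,g_m)$ associate the following permissive law. During the part $u$ of round $j$, it excludes the outcome named by $g_j$. After every other history, it excludes $2$. This gives at most $K^m$ laws.

Let a $d$-cautious method learn them. Suppose we have chosen $g_1,\dots,g_{j-1}$ and a word $\sigma$ of $j-1$ rounds that obeys every law whose tuple begins in this way. These finitely many laws are true in $\sigma0^\omega$. So, for some $n$, they are all believed at $\sigma0^n$.

Choose $g_j$ such that $[\sigma0^n1T_{g_j}]$ is not believed at $\sigma0^n1$. Every law whose tuple begins with $g_1,\dots,g_j$ is given up at this step. Complete the round with any $u\in T_{g_j}$, so that all those laws remain unrefuted.

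After $m$ rounds, continue with $0^\omega$. The law of $(g_1,\dots,g_m)$ is true in the resulting world and has been given up $m$ times. ∎

**Proof of Proposition 5.1.** Let $L$ decide the agenda, and let $P_0,P_1,\dots$ list its members and their complements. After $s$, put $Q_0=\langle s\rangle$. Put $Q_{i+1}=Q_i\cap P_i$ if this set is non-empty and $L$ believes $P_i$, and $Q_{i+1}=Q_i$ otherwise. The new method believes the sets that include some $Q_i$. These form a proper filter.

Let $x\in P_i$. On any stream for $x$, the method $L$ eventually believes exactly those of $P_0,\dots,P_i$ that are true at $x$. From then on $x\in Q_{i+1}\subseteq P_i$, so the new method believes $P_i$. ∎
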